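# Symmetry Groups That Force Strong Convergence to Common Solutions of Generalized Equilibrium and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

We study the iteration that averages the resolvent steps of two monotone generalized equilibrium problems and then takes a Mann step for a strict pseudocontraction, with no hybrid projection. We assume that a common solution exists, that the parameters stay in a compact subset of their natural open ranges, and that the data are invariant under a group $\Gamma$ of orthogonal operators on a Hilbert space. We give a necessary and sufficient condition on $\Gamma$ for strong convergence in all such problems with constant parameters. A stronger condition is necessary and sufficient when the parameters may vary. For groups satisfying only the first condition, the averaging weights $\frac12+\frac14n^{-p}$, $p>0$, with the other parameters constant, guarantee strong convergence exactly when $p\ge\frac12$.

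## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $F:C\times C\to\mathbb R$ and $A:C\to H$, the generalized equilibrium problem has the solution set

$$\mathrm{EP}(F,A)=\{z\in C: F(z,y)+\langle Az,y-z\rangle\ge0,\ \forall y\in C\}.$$

We call $A$ *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. We call $T:C\to C$ a *$\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2 .$$

To find a point of $\mathfrak F=\operatorname{Fix}(T)\cap\mathrm{EP}(F,A)\cap\mathrm{EP}(G,B)$, Kangtunyakarn [1] computes from $x_n\in C$ the points $u_n,v_n,z_n,y_n\in C$ given by

$$\begin{gathered}
F(u_n,u)+\langle Ax_n,u-u_n\rangle+\tfrac1{r_n}\langle u-u_n,u_n-x_n\rangle\ge0,\quad\forall u\in C,\\
G(v_n,v)+\langle Bx_n,v-v_n\rangle+\tfrac1{s_n}\langle v-v_n,v_n-x_n\rangle\ge0,\quad\forall v\in C,\\
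z_n=\delta_nu_n+(1-\delta_n)v_n,\qquad y_n=\alpha_nz_n+(1-\alpha_n)Tz_n .
\end{gathered}\tag{1.1}$$

The standing assumptions on the data are listed in Section 2.

**Theorem 1.1** (see [1]). *Let $r_n\in[a,b]\subset(0,2\alpha)$, $s_n\in[c,d]\subset(0,2\beta)$, $\delta_n\in[0,1]$ with $\delta_n\to\delta\in(0,1)$, and $\kappa\le\alpha_n\le\bar\alpha<1$. If $C_1=C$ and*

$$C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1,$$

*then $\{x_n\}$ converges strongly to $P_{\mathfrak F}x_1$.*

The bound $\bar\alpha$ is not stated in [1], but the proof there uses it. The hybrid step gains one constraint at every iteration, so one would like to know when the plain iteration

$$x_{n+1}=y_n\tag{1.2}$$

already converges strongly to some point of $\mathfrak F$. In general such iterations converge only weakly. This is shown by the examples of Genel and Lindenstrauss [2], Baillon [3], Güler [4] and Hundal [5]; see also [6, 7]. On the other hand, symmetry can take the place of compactness.

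**Theorem 1.2** (see [8]). *If $C=-C$, $S:C\to C$ is nonexpansive and odd, and $0<\lambda<1$, then the iterates of $\lambda I+(1-\lambda)S$ converge strongly to a fixed point of $S$.*

Bruck [9] proved the corresponding result for gradient flows of even convex functions, and Brézis and Lions [10] treated resolvents of odd operators. Oddness and evenness were relaxed to inequalities by Brézis and Browder [11] and Okochi [12]. These are sufficient conditions modeled on the single symmetry $-I$. To our knowledge, the symmetries that force strong convergence have not been characterized. We characterize them by the following notion, which involves only the group.

**Definition 1.3.** Let $\Gamma$ be a group of orthogonal operators on $H$. A sequence $\{\xi_n\}$ of unit vectors is *dispersing* if, for some $\eta_n\downarrow0$,

- (D1) $\sup_{\gamma\in\Gamma}|\langle\gamma\xi_n,y\rangle|\to0$ for every $y\in H$;
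- (D2) $\langle\gamma\xi_m,\xi_m\rangle\ge\langle\gamma\xi_n,\xi_n\rangle-\eta_n$ for all $m\ge n$ and $\gamma\in\Gamma$.

It is *acute* if $\{\eta_n\}$ can be chosen so that also

- (D3) $\langle\gamma\xi_n,\xi_n\rangle\ge-\eta_n$ for all $n$ and $\gamma\in\Gamma$.

Call the parameters *admissible* if $\theta_n=(\delta_n,r_n,s_n,\alpha_n)$ stays in a compact subset of $(0,1)\times(0,2\alpha)\times(0,2\beta)\times(\kappa,1)$. For $\Gamma$-invariant data with $\mathfrak F\neq\emptyset$ and admissible parameters, Theorem 3.1 gives three cases.

| The group $\Gamma$ has | Strong convergence of (1.2) |
|---|---|
| no dispersing sequence | It always holds. |
| a dispersing sequence, but no acute one | It holds for constant parameters, and for varying parameters if the data come from convex minimization. For $\delta_n=\frac12+\frac14n^{-p}$, $p>0$, with the other parameters constant, it is guaranteed exactly when $p\ge\frac12$. |
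| an acute dispersing sequence | It fails even for gradient descent on some smooth invariant convex function. |

In infinite dimensions, $\{I\}$ belongs to the third row and $\{\pm I\}$ to the second. The classification thus contains both Theorem 1.2 and the classical failure of strong convergence. The second row also shows that the condition $\delta_n\to\delta$ of [1] does not suffice for (1.2), even with odd data. In Section 4 we evaluate the criteria for all compact groups and for several noncompact ones.

The proof uses several known ideas. Comparing an orbit with its shifts goes back to [8], and testing against a reflected late iterate goes back to [9]. Condition (D1) is the weak convergence modulo a group used in concentration compactness [13]. Our first counterexample follows a curve of the kind used in [5], by means of Moreau's catching-up scheme [14]. The second is inspired by adiabatic transfer through a dark state in quantum control [15].

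## 2. Preliminaries

A *problem* consists of $C,F,G,A,B,T$ with the following properties. The mappings $A$ and $B$ are $\alpha$- and $\beta$-inverse strongly monotone, $T$ is a $\kappa$-strict pseudocontraction, and $\mathfrak F\ne\emptyset$. Both bifunctions satisfy, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The problem is *$\Gamma$-symmetric* if every $\gamma\in\Gamma$ maps $C$ onto $C$, commutes with $A,B,T$, and satisfies $F(\gamma x,\gamma y)=F(x,y)$ and $G(\gamma x,\gamma y)=G(x,y)$.

A bifunction $F$ is *3-monotone* if $F(x,y)+F(y,z)+F(z,x)\le0$. A mapping $A$ is 3-monotone if the bifunction $\langle Ax,y-x\rangle$ is. A problem is 3-monotone if $F,G,A,B$ and $I-T$ all are. Gradients of convex functions and bifunctions of the form $f(y)-f(x)$ are examples.

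The parameters are *settled* if

$$\sum_n|\theta_n-\theta|^2<\infty\ \text{ for some }\theta,\qquad\text{or}\qquad|\theta_{n+1}-\theta_n|=O(n^{-3/2}).\tag{2.1}$$

The letter $M$ denotes constants that do not depend on the running indices or on $\gamma$.

**Lemma 2.1** (see [16]). *Let $F$ satisfy (A1)–(A4) and let $r>0$. For each $x\in H$ there is exactly one $z=T_r^Fx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive.*

Put $U_r=T^F_r(I-rA)$ and $V_s=T^G_s(I-sB)$. Their fixed point sets are $\mathrm{EP}(F,A)$ and $\mathrm{EP}(G,B)$. Iteration (1.2) reads $x_{n+1}=W_nx_n$, where

$$W_n=(\alpha_nI+(1-\alpha_n)T)(\delta_nU_{r_n}+(1-\delta_n)V_{s_n}).$$

In a $\Gamma$-symmetric problem, $W_n$ commutes with $\Gamma$, by the uniqueness in Lemma 2.1. We write $\rho_n=\|x_n-u_n\|+\|x_n-v_n\|+\|z_n-Tz_n\|$.

**Lemma 2.2.** *For admissible parameters, each $W_n$ is nonexpansive with fixed point set $\mathfrak F$. For $w\in\mathfrak F$,*

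$$\rho_n^2+\|Ax_n-Aw\|^2+\|Bx_n-Bw\|^2\le M\left(\|x_n-w\|^2-\|x_{n+1}-w\|^2\right),\tag{2.2}$$

$$\|x_{n+1}-x_n\|\le\rho_n,\qquad\|W_mx_n-W_nx_n\|\le M|\theta_m-\theta_n|\rho_n.\tag{2.3}$$

*Moreover, $\|x_n-W_1x_n\|\to0$, and $\{x_n\}$ converges weakly to a point of $\mathfrak F$.*

*Proof.* Firm nonexpansiveness and inverse strong monotonicity give

$$\begin{aligned}\|U_rx-U_ry\|^2\le{}&\|x-y\|^2-r(2\alpha-r)\|Ax-Ay\|^2\\&-\|(x-U_rx)-(y-U_ry)-r(Ax-Ay)\|^2,\end{aligned}$$

and likewise for $V_s$. The mapping $S_n=\alpha_nI+(1-\alpha_n)T$ satisfies

$$\|S_nx-S_ny\|^2\le\|x-y\|^2-(1-\alpha_n)(\alpha_n-\kappa)\|(I-T)x-(I-T)y\|^2.$$

Together with convexity of $\|\cdot\|^2$, these prove nonexpansiveness and (2.2). Since (2.2) holds with any point of $C$ in place of $x_n$, we get $\operatorname{Fix}(W_n)=\mathfrak F$.

Add the defining inequalities of $u=U_rx$ and $u'=U_{r'}x$ and use (A2). This gives $\|u'-u\|^2\le(r'/r-1)\langle u-x,u'-u\rangle$, so $\|u'-u\|\le|r'/r-1|\,\|u-x\|$. The same holds for $V_s$, and (2.3) follows from the triangle inequality.

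By (2.2), $\sum\rho_n^2<\infty$, so (2.3) gives $\|x_n-W_1x_n\|\to0$. Since $I-W_1$ is demiclosed, all weak cluster points lie in $\mathfrak F$. Opial's lemma completes the proof (see [17]). □

**Lemma 2.3.** *Let $x_n,y_n\in H$ and $\varepsilon_n\ge0$ satisfy*

$$\|y_n-\gamma y_m\|^2\le\|x_n-\gamma x_m\|^2+\varepsilon_n^2+\varepsilon_m^2$$

*for all $n,m$ in an index set $J$ and all $\gamma\in\Gamma$. Then some nonexpansive $N:H\to H$ commutes with $\Gamma$ and satisfies $\|Nx_n-y_n\|\le\varepsilon_n$ for all $n\in J$.*

*Proof.* Let $\Gamma$ act on $\widehat H=H\oplus\ell_2(\Gamma\times J)$, by left translation in the second summand. The rule $S(\gamma x_n,\varepsilon_ne_{\gamma,n})=\gamma y_n$ defines an equivariant mapping from an invariant set $E\subset\widehat H$ into $H$, with Lipschitz constant $L\le1$. For $(x,y)\in\widehat H\times H$ put

$$g(x,y)=\inf_{z\in E}\left\{\langle Sz,y\rangle+\tfrac L2\|(x-z,y)\|^2\right\}+\tfrac L2\|(x,y)\|^2 .$$

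By the explicit Kirszbraun theorem of [18], the convex envelope of $g$ is differentiable, and $\widetilde Sx=\nabla_y(\operatorname{conv}g)(x,0)$ is an $L$-Lipschitz extension of $S$. Since $g(\gamma x,\gamma y)=g(x,y)$, this extension is equivariant. Take $N=\widetilde S|_H$. □

**Lemma 2.4.** *Let $\eta_j\downarrow0$ be any positive sequence. Every dispersing sequence has a subsequence, again written $\{\xi_j\}$, that satisfies (D2) with these $\eta_j$ and*

$$|\langle\gamma\xi_i,\xi_j\rangle|\le\eta_{\max\{i,j\}},\qquad i\ne j,\ \gamma\in\Gamma.\tag{2.4}$$

*If the sequence is acute, (D3) can be required too.*

*Proof.* Choose the terms successively, far enough out, applying (D1) to the terms already chosen. □

## 3. Main Result

**Theorem 3.1.** *Let $\Gamma$ be a group of orthogonal operators on $H$. In the following statements all problems are $\Gamma$-symmetric, all parameters are admissible, and starting points are arbitrary.*

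*(I) The sequence (1.2) has a weak limit $q\in\mathfrak F$, and*

$$\sup_{\gamma\in\Gamma}|\langle\gamma(x_n-q),y\rangle|\to0,\qquad\forall y\in H.\tag{3.1}$$

*(II) The following are equivalent.*

- *(a) $\Gamma$ has no acute dispersing sequence.*
- *(b) Iteration (1.2) converges strongly for every problem and all settled parameters.*
- *(c) Iteration (1.2) converges strongly for every 3-monotone problem and all parameters.*
- *(d) The iteration $x_{n+1}=x_n-\nabla f(x_n)$ converges strongly for every $\Gamma$-invariant convex $f:H\to\mathbb R$ that has a minimizer and a 1-Lipschitz gradient.*

*(III) For each fixed $p\in(0,\frac12)$, the following are equivalent.*

- *(a′) $\Gamma$ has no dispersing sequence.*
- *(b′) Iteration (1.2) converges strongly for every problem and all parameters.*
- *(c′) Iteration (1.2) converges strongly for every problem whenever $\delta_n=\frac12+\frac14n^{-p}$ and $r_n,s_n,\alpha_n$ are constant.*

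*Proof.* Clearly (b′) implies (c′). Each of (b) and (c) implies (d): take $C=H$, $F=G=0$, $T=I$, $r_n=s_n=1$, $\delta_n=\alpha_n=\frac12$ and $A=B=\nabla f$. This gradient is 1-inverse strongly monotone by the Baillon–Haddad theorem [17]. We prove the remaining assertions in six steps.

The point of least norm in $\mathfrak F$ is fixed by $\Gamma$. After a translation we may therefore assume in Steps 1–4 that $0\in\mathfrak F$. Put

$$\Delta_n=\|x_n\|^2-\|x_{n+1}\|^2\ge0,\qquad\tau_n=\sum_{i\ge n}\Delta_i\to0 .$$

**Step 1. We prove (I).** Let $q$ be the weak limit given by Lemma 2.2. For $w\in\mathfrak F$ and $m\ge n$, expanding $\|x_m-w\|^2\le\|x_n-w\|^2$ gives

$$\langle x_m,w\rangle\ge\langle x_n,w\rangle-\tau_n.\tag{3.2}$$

Letting $m\to\infty$, we get $\langle x_n-q,w\rangle\le\tau_n$.

For the opposite bound, fix $n$ and $\varepsilon>0$. By Mazur's lemma, a convex combination of some $x_n,\dots,x_{n'}$ lies within $\varepsilon$ of $q$. Averaging (3.2) gives $\langle x_m-q,w\rangle\ge-\tau_n-\varepsilon\|w\|$ for $m\ge n'$. Hence

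$$\langle x_n-q,w\rangle\to0\quad\text{uniformly for $w$ in bounded subsets of }\mathfrak F.\tag{3.3}$$

Suppose that $|\langle\gamma_k(x_{n_k}-q),y\rangle|\ge\varepsilon>0$ with $n_k\to\infty$. Passing to a subsequence, let $\gamma_kx_{n_k}\rightharpoonup w_1$ and $\gamma_kq\rightharpoonup w_2$. Then $w_2\in\mathfrak F$, because $\mathfrak F$ is invariant and weakly closed. Also $\|(I-W_1)\gamma_kx_{n_k}\|=\|(I-W_1)x_{n_k}\|\to0$, so $w_1\in\mathfrak F$ by demiclosedness. By (3.3),

$$\|w_1-w_2\|^2=\lim_k\langle x_{n_k}-q,\gamma_k^{-1}w_1-\gamma_k^{-1}w_2\rangle=0 .$$

This contradicts $|\langle w_1-w_2,y\rangle|\ge\varepsilon$.

**Step 2. We show that (a′) implies (b′).** Suppose that $\ell=\lim\|x_n-q\|>0$, and put $\xi_n=(x_n-q)/\|x_n-q\|$. By (3.1), condition (D1) holds and

$$\ell^2\langle\gamma\xi_n,\xi_n\rangle=\langle\gamma x_n,x_n\rangle-\langle\gamma q,q\rangle+o(1)\quad\text{uniformly in }\gamma.\tag{3.4}$$

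Since $W_n$ is nonexpansive and commutes with $\gamma$, the sequence $\|\gamma x_n-x_n\|$ is nonincreasing. Hence $\langle\gamma x_m,x_m\rangle\ge\langle\gamma x_n,x_n\rangle-\tau_n$ for $m\ge n$. With (3.4), this gives (D2). Thus $\{\xi_n\}$ is dispersing.

**Step 3. We show that (a) implies (b).** We claim that, for every $n$ and $\varepsilon>0$, there are $k$ and $m$, both arbitrarily large, such that

$$\langle\gamma x_k,x_k\rangle\ge\langle\gamma x_m,x_n\rangle-M\tau_n-\varepsilon,\qquad\forall\gamma\in\Gamma.\tag{3.5}$$

The claim suffices. Indeed, by (3.1),

$$\langle\gamma x_m,x_n\rangle-\langle\gamma q,q\rangle=\langle\gamma(x_m-q),x_n\rangle+\langle\gamma q,x_n-q\rangle$$

is uniformly small if first $n$ and then $m$ is taken large. If $\ell>0$, then (3.4) and (3.5) show that a subsequence of $\{\xi_n\}$ is acute, contrary to (a).

To prove the claim, put $D(h)=\sum_{i\ge1}|\theta_{i+h}-\theta_i|\rho_{i+h}$. We first check that

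$$\liminf_{h\to\infty}D(h)=0.\tag{3.6}$$

In the first case of (2.1), this follows from the Cauchy–Schwarz inequality. In the second case, $|\theta_{i+h}-\theta_i|\le M\min\{i^{-1/2},hi^{-3/2}\}$, and therefore

$$\frac1L\sum_{L\le h<2L}D(h)\le M\sum_{i\ge1}\min\{i^{-1/2},Li^{-3/2}\}\,L^{-1/2}\Big(\sum_{j\ge L}\rho_j^2\Big)^{1/2}\le M\Big(\sum_{j\ge L}\rho_j^2\Big)^{1/2}\to0 .$$

Next, (2.3) gives

$$\|\gamma x_{i+h+1}-x_{i+1}\|\le\|\gamma x_{i+h}-x_i\|+M|\theta_{i+h}-\theta_i|\rho_{i+h}.$$

Summing over $n\le i<k$, we obtain

$$\|\gamma x_k-x_k\|\le\|\gamma x_{n+h}-x_n\|+MD(h)+\|x_{k+h}-x_k\|.$$

Choose a large $h$ with $D(h)$ small. For this $h$, the last term tends to zero as $k\to\infty$. Squaring and expanding gives (3.5) with $m=n+h$.

**Step 4. We show that (a) implies (c).** Again it suffices to prove (3.5). The vector $x_i-x_{i+1}$ is a linear combination of five vectors $g_i$, with positive coefficients bounded above and away from zero. We attach a point $\bar x_i$ to each vector. The pairs $(g_i,\bar x_i)$ are

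$$(Ax_i-A0,\ x_i),\qquad\Big(\frac{x_i-u_i}{r_i}-Ax_i+A0,\ u_i\Big),$$

the two analogous pairs for $B$ and $G$, and $(z_i-Tz_i,\ z_i)$. By (2.2), each pair satisfies

$$\|g_i\|^2+\|\bar x_i-x_i\|^2\le M\Delta_i.\tag{3.7}$$

Each of the five kinds also satisfies

$$\langle g_i,\bar x_i\rangle\ge0,\qquad\langle g_i,\gamma\bar x_k\rangle\le\langle g_i,\bar x_i\rangle+\langle g_k,\bar x_k\rangle.\tag{3.8}$$

To see this for the second kind, note that $\gamma A0=A0$ and that, for $y\in C$,

$$F(0,y)\ge\langle-A0,y\rangle,\quad F(u_i,y)\ge\langle g_i-A0,y-u_i\rangle,\quad F(\gamma u_k,y)\ge\langle\gamma g_k-A0,y-\gamma u_k\rangle .$$

Add these around the cycles $0,u_i,0$ and $0,u_i,\gamma u_k,0$. The terms containing $A0$ cancel, and monotonicity and 3-monotonicity give (3.8). The same computation applies to $G$ and to the bifunctions of $A$, $B$ and $I-T$.

We have $2\langle x_i-x_{i+1},x_i\rangle=\Delta_i+\|x_i-x_{i+1}\|^2\le M\Delta_i$. By (3.7), the corresponding combination of the five nonnegative numbers $\langle g_i,\bar x_i\rangle$ is at most $M\Delta_i$. Hence each of them is at most $M\Delta_i$. Now (3.7) and (3.8) yield

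$$\langle x_i-x_{i+1},\gamma x_k\rangle\le M(\Delta_i+\Delta_k).$$

Summing over $n\le i<k$, we get

$$\langle\gamma x_k,x_k\rangle\ge\langle\gamma x_k,x_n\rangle-M\tau_n-Mk\Delta_k .$$

Since $\sum\Delta_k<\infty$, we have $\liminf k\Delta_k=0$. This proves (3.5) with $m=k$.

**Step 5. We show that (d) implies (a).** Let $\{\xi_k\}$ be acute and dispersing. Apply Lemma 2.4 with $\sum_k\sqrt{4\pi\eta_k}\le\frac1{16}$. The functions $\phi_k(\gamma)=\langle\gamma\xi_k,\xi_k\rangle$ then satisfy $\phi_{k+1}\ge\max\{\phi_k,0\}-\eta_k$. For $0\le t\le\pi/2$ put

$$c_k(t)=\cos t\,\xi_k+\sin t\,\xi_{k+1},$$

$$K_{k,t}=\overline{\operatorname{conv}}\big(\{0\}\cup\{\gamma c_l(s):\gamma\in\Gamma,\ (l,s)\ge(k,t)\}\big),$$

where pairs are ordered lexicographically. These sets are invariant and decreasing. We claim that

$$\langle c_k'(t),z-c_k(t)\rangle\ge-4\eta_k,\qquad\forall z\in K_{k,t}.\tag{3.9}$$

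Expand $\langle c_k'(t),\gamma c_l(s)\rangle$. By (2.4), the terms involving two different vectors $\xi_i,\xi_j$ total at most $2\eta_k$ in absolute value. If $l=k$ and $s\ge t$, the remaining terms are

$$-\sin t\cos s\,\phi_k+\cos t\sin s\,\phi_{k+1}\ge\sin(s-t)\max\{\phi_k,0\}-\eta_k\ge-\eta_k .$$

If $l=k+1$, the remaining term is $\cos t\cos s\,\phi_{k+1}\ge-\eta_k$. If $l>k+1$, no term remains. Since $|\langle c'_k(t),c_k(t)\rangle|\le\eta_k$, we obtain (3.9).

Divide $[0,\pi/2]$ into equal steps of length $h=h_k$, with nodes $t_i=ih$. Starting from any $\zeta_0$, let $\zeta_i=P_{K_{k,t_i}}\zeta_{i-1}$ and $e_i=\|\zeta_i-c_k(t_i)\|$. By Taylor's formula, $c_k(t_i)-hc_k'(t_i)$ lies within $h^2$ of $c_k(t_{i-1})$. The variational inequality for the projection and (3.9) give

$$e_i^2\le\langle\zeta_{i-1}-c_k(t_i),\zeta_i-c_k(t_i)\rangle\le(e_{i-1}+h^2)e_i+4h\eta_k .$$

Thus $e_i^2\le(e_{i-1}+h^2)^2+8h\eta_k$, and by induction $e_i\le e_0+ih^2+\sqrt{8ih\eta_k}$. Along the $k$th arc the error therefore grows by at most $\frac\pi2h_k+\sqrt{4\pi\eta_k}$.

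Choose $\sum\frac\pi2h_k\le\frac1{16}$ and traverse the arcs in order. After relabeling, we have invariant closed convex sets $K_1\supset K_2\supset\cdots$, all containing $0$, and points $\zeta_0=\xi_1$, $\zeta_j=P_{K_j}\zeta_{j-1}$. These points lie in the unit ball and pass successively within $\frac18$ of every $\xi_k$.

Set $\varepsilon_1=\frac12$. Given $\varepsilon_j$, choose an integer $N_j\ge1$ with $(1-\varepsilon_j)^{N_j}\le2^{-j-4}$. Then choose $0<\varepsilon_{j+1}\le\varepsilon_j/2$ with $2N_j\varepsilon_{j+1}\le2^{-j-4}$. Define

$$f=\frac12\sum_j\varepsilon_j\operatorname{dist}(\cdot,K_j)^2,\qquad W=I-\nabla f=I-\sum_j\varepsilon_j(I-P_{K_j}).$$

The function $f$ meets the requirements of (d), and $W$ is nonexpansive.

A point $y$ of the segment $[\zeta_{j-1},\zeta_j]$ lies in $K_l$ for all $l<j$. It also satisfies $P_{K_j}y=\zeta_j$ and $\|y-P_{K_l}y\|\le1$ for all $l$. Hence

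$$\|Wy-\zeta_j-(1-\varepsilon_j)(y-\zeta_j)\|\le2\varepsilon_{j+1}.$$

Applying this $N_j$ times and using nonexpansiveness, we get $\|W^{N_j}\zeta_{j-1}-\zeta_j\|\le2^{-j-3}$. These errors sum to $\frac18$. So $\{W^n\xi_1\}$ passes successively within $\frac14$ of every $\xi_k$. Since $\|\xi_k-\xi_{k+1}\|\ge1$, it does not converge strongly.

**Step 6. We show that (c′) implies (a′).** Suppose that $\Gamma$ has a dispersing sequence. We construct an approximate orbit in a sequence space and then transfer it to $H$.

*The model.* Since $p<\frac12$, we can fix $\sigma$ with

$$2p\sigma>1,\qquad p(\sigma+1)<1.\tag{3.10}$$

Put $b_k=e^{-\sigma k}$, $a_k=\frac12e^{-k-1/2}b_k$, $d_n=2\delta_n-1=\frac12n^{-p}$ and $t_n=p\log n$. For pairs of sequences $X=(g_k,h_k)_{k\ge1}$, write $\|X\|_{(\lambda)}=\sum_ke^{\lambda k}(|g_k|+|h_k|)$.

Let $O$ rotate every pair $(g_k,h_k)$ counterclockwise through the angle $a_k$. Let $O_\pm$ fix $g_1$ and rotate every pair $(h_k,g_{k+1})$ through $\pm b_k$. Put $R_\pm=O_\pm O$. Expanding the sines and cosines gives

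$$\delta_nR_++(1-\delta_n)R_-=I+L_n+E_n,\qquad\|E_nX\|_{(0)}\le M\|X\|_{(-2\sigma)},\tag{3.11}$$

where, with $h_0=0$,

$$(L_nX)_k=(-a_kh_k+d_nb_{k-1}h_{k-1},\ \ a_kg_k-d_nb_kg_{k+1}).$$

For $t\ge0$ define

$$g_k(t)=\frac{e^{-(k-t)^2/2}}{\big(\sum_{j\ge1}e^{-(j-t)^2}\big)^{1/2}},\qquad\mu(t)=\sum_{j\ge1}jg_j^2,$$

$$\psi_k(t)=\frac1{g_k}\sum_{j\le k}(\mu-j)g_j^2=\frac1{g_k}\sum_{j>k}(j-\mu)g_j^2\ \ge0 .$$

Differentiating, and omitting the last term when $k=1$, we find

$$g_k'=(k-\mu)g_k=-\psi_k+\frac{g_{k-1}}{g_k}\psi_{k-1}.\tag{3.12}$$

The denominator of $g_k$ is bounded above and away from zero. Also $\mu-t$ and $\mu'=2\sum_j(j-\mu)^2g_j^2$ are bounded. For $j\le k\le t$ we have $(g_j/g_k)^2\le e^{-(j-k)^2}$. For $j>k\ge t$ we have $(g_j/g_k)^2\le e^{-(j-k)^2-2(k-t)}$. Use the first formula for $\psi_k$ when $k\le t$ and the second otherwise. This gives

$$\begin{gathered}\psi_k\le M(1+t)g_k,\\ g_k+|g_k'|+|g_k''|+\psi_k+|\psi_k'|\le M(1+|k-t|)^2e^{-(k-t)^2/2}.\end{gathered}\tag{3.13}$$

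Let $X_n=(g_k(t_n),h^n_k)_k$, where $h_k^n=4p\,\psi_k(t_n)/(na_k)$. By (3.10) and (3.13), for every fixed real $\lambda$,

$$\|X_n\|_{(\lambda)}+\|R_\pm X_n\|_{(\lambda)}=O(n^{p\lambda}),\qquad\sum_kh_k^n=O(n^{p(\sigma+1)-1})\to0.\tag{3.14}$$

The choice of $a_k$ gives $a_kg_k(t_n)=d_nb_kg_{k+1}(t_n)$. With (3.12), it follows that $L_nX_n=(\frac{4p}ng_k'(t_n),0)_k$. Since $t_{n+1}-t_n=p/n+O(n^{-2})$, Taylor's formula and (3.13) now give

$$\left\|X_{n+1}-X_n-\tfrac14(L_n+E_n)X_n\right\|_{(0)}\le M\left(n^{-2}+n^{p(\sigma+1)-2}+n^{-2p\sigma}\right).\tag{3.15}$$

The three terms come from the $g$-coordinates, the $h$-coordinates and $E_n$. By (3.10), they are summable.

Finally, (3.13) shows that $a_kh_k^n\le g_k(t_n)$ for all $k$ once $n\ge n_0$. For these $n$, the $h$-coordinates of $OX_n$ satisfy

$$\tilde h_k^n=g_k(t_n)\sin a_k+h_k^n\cos a_k\ge(a_k\sin a_k+\cos a_k)h_k^n\ge h_k^n\ge0.\tag{3.16}$$

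*The transfer.* Apply Lemma 2.4 with $\eta_j=4^{-j}$. The numbers $\hat\phi_j(\gamma)=\inf_{l\ge j}\langle\gamma\xi_l,\xi_l\rangle\in[-1,1]$ are nondecreasing in $j$ and lie within $4^{-j}$ of $\langle\gamma\xi_j,\xi_j\rangle$.

Let $m_k=\lceil e^{4k/p}\rceil$. Choose successive disjoint intervals $J_k$ of $2m_k$ integers with $\min J_k\ge m_k$, and put

$$\omega_k=\frac1{\sqrt{m_k}}\sum_{\substack{j\in J_k\\ j\text{ odd}}}\xi_j,\qquad\omega_k'=\frac1{\sqrt{m_k}}\sum_{\substack{j\in J_k\\ j\text{ even}}}\xi_j,\qquad\varphi_k=\frac1{m_k}\sum_{\substack{j\in J_k\\ j\text{ odd}}}\hat\phi_j .$$

Then $\varphi_k\le\varphi_{k+1}$ and $\varphi_k(I)=1$. By monotonicity, the odd and even averages of $\hat\phi_j$ over $J_k$ differ by at most $2/m_k$. Hence, by (2.4), both $\langle\gamma\omega_k,\omega_k\rangle$ and $\langle\gamma\omega'_k,\omega'_k\rangle$ lie within $M/m_k$ of $\varphi_k(\gamma)$. For two different vectors of this family, with indices $k$ and $l$, the corresponding inner product is at most $M/m_{\max\{k,l\}}$ in absolute value.

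For $X=(g_k,h_k)$ and $\bar X=(\bar g_k,\bar h_k)$ define

$$\iota X=\sum_k(g_k\omega_k+h_k\omega'_{k+1}),\qquad Q_\gamma(X,\bar X)=\sum_k\left(\varphi_k(\gamma)g_k\bar g_k+\varphi_{k+1}(\gamma)h_k\bar h_k\right).$$

The preceding estimates give $\|\iota X\|\le M\|X\|_{(0)}$ and

$$|\langle\gamma\iota X,\iota\bar X\rangle-Q_\gamma(X,\bar X)|\le M\|X\|_{(-2/p)}\|\bar X\|_{(-2/p)}.\tag{3.17}$$

The form $Q_I$ is the $\ell_2$ inner product, which $R_\pm$ preserve. The rotations $O_\pm$ preserve every $Q_\gamma$, because $h_k$ and $g_{k+1}$ carry the same weight. Thus, by (3.16), for $n,m\ge n_0$,

$$Q_\gamma(R_\pm X_n,R_\pm X_m)-Q_\gamma(X_n,X_m)=\sum_k(\varphi_{k+1}(\gamma)-\varphi_k(\gamma))(\tilde h_k^n\tilde h_k^m-h_k^nh_k^m)\ge0 .$$

Using (3.17) and (3.14) with $\lambda=-2/p$, we conclude that

$$\|\iota R_\pm X_n-\gamma\iota R_\pm X_m\|^2\le\|\iota X_n-\gamma\iota X_m\|^2+M(n^{-4}+m^{-4}),$$

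$$\|\iota R_\pm X_n\|^2\le\|\iota X_n\|^2+Mn^{-4}.$$

Apply Lemma 2.3 to these points, together with the pair $(0,0)$ with tolerance zero. We obtain nonexpansive mappings $N_\pm$ that commute with $\Gamma$, fix $0$, and satisfy

$$\|N_\pm\iota X_n-\iota R_\pm X_n\|\le Mn^{-2},\qquad n\ge n_0.\tag{3.18}$$

*The counterexample.* Take $C=H$, $F=G=0$, $T=I$, $A=I-N_+$ and $B=I-N_-$. This is a $\Gamma$-symmetric problem with $\alpha=\beta=\frac12$, $\kappa=0$ and $0\in\mathfrak F$. With $r_n=s_n=\frac14$ and $\alpha_n=\frac12$,

$$W_n=\tfrac34I+\tfrac14(\delta_nN_++(1-\delta_n)N_-).$$

By (3.11), (3.15) and (3.18), there is $n_1\ge n_0$ such that $\sum_{n\ge n_1}\|W_n\iota X_n-\iota X_{n+1}\|\le\frac14$. Each $W_n$ is surjective, by the contraction principle. We can therefore choose $x_1$ with $x_{n_1}=\iota X_{n_1}$. Then $\|x_n-\iota X_n\|\le\frac14$ for all $n\ge n_1$.

In $\ell_2$, the vectors $X_n$ tend weakly to zero and their norms tend to one. By (3.17), $\lim_n\lim_m\|\iota X_n-\iota X_m\|=\sqrt2$. Hence $\{x_n\}$ does not converge strongly, and (c′) fails. □

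## 4. Applications

The first criterion also decides the question for two classical methods.

**Theorem 4.1.** *For a group $\Gamma$ of orthogonal operators, the following are equivalent.*

1. *$\Gamma$ has no acute dispersing sequence.*
2. *Whenever $C$ is invariant, $T:C\to C$ is a $\kappa$-strict pseudocontraction that commutes with $\Gamma$ and has a fixed point, and $\kappa<\lambda<1$, the iterates of $\lambda I+(1-\lambda)T$ converge strongly.*
3. *For every invariant proper lower semicontinuous convex function $g$ with a minimizer, the iterates of $\operatorname{prox}_g$ converge strongly.*

*Proof.* Theorem 3.1(II) with $F=G=0$ and $A=B=0$ shows that (1) implies (2). Taking $T=2\operatorname{prox}_g-I$ and $\lambda=\frac12$ shows that (2) implies (3). If $f$ is as in (d), then $I-\nabla f=\operatorname{prox}_g$ for the invariant convex function $g=(\frac12\|\cdot\|^2-f)^*-\frac12\|\cdot\|^2$ (see [17]). So (3) implies (d), and hence (1). □

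For compact groups, both criteria reduce to counting multiplicities.

**Theorem 4.2.** *Let $\Gamma=\pi(\Lambda)$, where $\pi$ is a strongly continuous orthogonal representation of a compact group $\Lambda$.*

1. *Statements (a)–(d) of Theorem 3.1 hold if and only if the space of $\Gamma$-fixed vectors is finite dimensional.*
2. *Statements (a′)–(c′) hold if and only if every irreducible representation has finite multiplicity in $\pi$.*

*Proof.* Suppose that an irreducible representation has infinitely many orthogonal copies in $H$. The copies of one unit vector form a dispersing sequence, which is acute if the representation is trivial. This proves necessity in both parts.

Conversely, let $\{\xi_n\}$ be dispersing, so that $\xi_n\rightharpoonup0$. Fix $N$ with $\eta_N\le\frac14$. The open set $\Omega=\{g\in\Lambda:\langle\pi(g)\xi_N,\xi_N\rangle>\frac34\}$ has normalized Haar measure $\nu>0$. By (D2), $\langle\pi(g)\xi_n,\xi_n\rangle\ge\frac12$ on $\Omega$ for all $n\ge N$.

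If the sequence is acute, the projection $P=\int\pi(g)\,dg$ onto the fixed vectors satisfies $\langle P\xi_n,\xi_n\rangle\ge\nu/2-\eta_n$. So $P$ has infinite rank, which proves (1).

For (2), take a continuous probability density $\psi$ supported in $\Omega$, and put $K=\int\psi(g)\pi(g)\,dg$. Then $\langle K\xi_n,\xi_n\rangle\ge\frac12$ for $n\ge N$, so $K$ is not compact. If all multiplicities were finite, the Peter–Weyl theorem would make $K$ a norm limit of finite-rank operators. □

Compactness of the group is not needed in order to go beyond oddness, which is the case $R=-I$ of the next result.

**Theorem 4.3.** *If $\Gamma$ contains an operator $R$ for which $I-R$ is Fredholm, then statements (a)–(d) of Theorem 3.1 hold.*

*Proof.* We have $\|y\|\le M\|(I-R)y\|+\|Py\|$, where $P$ is the finite-rank projection onto $\ker(I-R)$. Suppose that $\{\xi_n\}$ is acute and dispersing, and put $y_n=\sum_{i=0}^{m-1}R^i\xi_n$. Then $\|y_n\|^2\ge m-m^2\eta_n$, $\|(I-R)y_n\|\le2$ and $Py_n\to0$. Hence $\sqrt m\le2M$ for every $m$, which is impossible. □

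Even when a group does not force strong convergence in $H$, part (I) can give convergence in a weaker norm.

**Theorem 4.4.** *Let the parameters be admissible, and let $q$ be the weak limit of (1.2).*

1. *Let a countably infinite group $\Lambda$ act on $H=\ell_2(\Lambda)$ by left translation. For every symmetric problem, $x_n\to q$ in $\ell_t(\Lambda)$ for all $2<t\le\infty$. For $t=2$ this fails, even for gradient descent on an invariant smooth convex function.*
2. *Let $\mathbb R^d$ act by translation on the Sobolev space $H=H^1(\mathbb R^d)$. For every symmetric problem, $x_n\to q$ in $L^t(\mathbb R^d)$ whenever $2<t<\infty$ and $(d-2)t<2d$.*

*Proof.* (1) Taking a coordinate vector as $y$ in (3.1), we get $\|x_n-q\|_\infty\to0$. Interpolation with the $\ell_2$ bound gives convergence for $t>2$.

Next, choose $g_1,g_2,\ldots\in\Lambda$ successively so that $g_jg_i^{-1}\notin\{g_kg_l^{-1}:k,l<j\}$ for all $i<j$. Only finitely many elements are excluded at each stage. All representations $g_kg_l^{-1}$ of a given nonidentity element have the same $\max\{k,l\}$, so there are at most two of them.

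Let $\xi_n=n^{-1/2}\mathbf 1_{\{g_1,\dots,g_n\}}$. Then $0\le\langle\gamma\xi_n,\xi_n\rangle\le2/n$ for $\gamma\neq I$, which gives (D2) and (D3). Since $\|\xi_n\|_\infty\to0$, condition (D1) holds for finitely supported $y$, and then for all $y$ by density. Theorem 3.1(II) supplies the counterexample.

(2) By (3.1), every sequence of translates of $x_n-q$ tends weakly to zero in $H^1$. By Rellich's theorem,

$$\sup_{a\in\mathbb R^d}\int_{B(a,1)}|x_n-q|^2\to0.$$

Lions' vanishing lemma [19, Lemma I.1] states that a bounded sequence in $H^1$ with this property tends to zero in $L^t$ for the stated exponents. □

## References

[1] A. Kangtunyakarn, "Hybrid algorithm for finding common elements of the set of generalized equilibrium problems and the set of fixed point problems of strictly pseudocontractive mapping," *Fixed Point Theory and Applications*, vol. 2011, Article ID 274820, 2011.

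[2] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[3] J.-B. Baillon, "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$," *Journal of Functional Analysis*, vol. 28, pp. 369–376, 1978.

[4] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

[5] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[6] H. H. Bauschke, E. Matoušková, and S. Reich, "Projection and proximal point methods: convergence results and counterexamples," *Nonlinear Analysis*, vol. 56, pp. 715–738, 2004.

[7] H. H. Bauschke and T. T. Tung, "A family of alternating projection examples whose Cesàro means fail to converge strongly," arXiv:2611.14829, 2026.

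[8] J.-B. Baillon, R. E. Bruck, and S. Reich, "On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces," *Houston Journal of Mathematics*, vol. 4, pp. 1–9, 1978.

[9] R. E. Bruck, "Asymptotic convergence of nonlinear contraction semigroups in Hilbert space," *Journal of Functional Analysis*, vol. 18, pp. 15–26, 1975.

[10] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel Journal of Mathematics*, vol. 29, pp. 329–345, 1978.

[11] H. Brézis and F. E. Browder, "Nonlinear ergodic theorems," *Bulletin of the American Mathematical Society*, vol. 82, pp. 959–961, 1976.

[12] H. Okochi, "A note on asymptotic strong convergence of nonlinear contraction semigroups," *Proceedings of the Japan Academy, Series A*, vol. 56, pp. 83–84, 1980.

[13] K. Tintarev and K.-H. Fieseler, *Concentration Compactness: Functional-Analytic Grounds and Applications*, Imperial College Press, London, 2007.

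[14] J.-J. Moreau, "Evolution problem associated with a moving convex set in a Hilbert space," *Journal of Differential Equations*, vol. 26, pp. 347–374, 1977.

[15] K. Bergmann, H. Theuer, and B. W. Shore, "Coherent population transfer among quantum states of atoms and molecules," *Reviews of Modern Physics*, vol. 70, pp. 1003–1025, 1998.

[16] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[17] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, Cham, 2017.

[18] D. Azagra, E. Le Gruyer, and C. Mudarra, "Kirszbraun's theorem via an explicit formula," *Canadian Mathematical Bulletin*, vol. 64, pp. 142–153, 2021.

[19] P.-L. Lions, "The concentration-compactness principle in the calculus of variations. The locally compact case, part 2," *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, vol. 1, pp. 223–283, 1984.
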